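# POMDPs under Sure Semantics: Limit-Average Payoff 1 and the Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partially observable Markov decision processes (POMDPs) with rewards in $[0,1]$, under the qualitative constraint that the limit-average payoff equals 1. Chatterjee and Chmelík showed that it is undecidable whether a controller with unrestricted memory can meet this constraint with probability 1. We ask whether it can be met on *every* path, a question that is also undecidable for general thresholds. Let $V_t$ be the optimal worst-case number of steps, among the first $t$, with reward below 1. We prove that (i) the problem is EXPTIME-complete, although winning may need infinite memory; (ii) $V_t$ is either linear or $O(t^{1-\kappa})$, for an explicit $\kappa>0$; and (iii) $1+V_t=t^{\theta+o(1)}$ for an exponent $\theta$ that can be computed to any precision.

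## 1 Introduction

**POMDPs with qualitative constraint.** The controller of a POMDP sees an observation of the state, and need not see the rewards. Chatterjee and Chmelík [3] singled out the *qualitative constraint*, which asks for long-run average reward 1. Call a step with reward below 1 a *loss*. The constraint permits infinitely many losses, provided their frequency tends to zero.

**Almost-sure vs sure semantics.** In [3] the constraint must hold with probability 1. With infinite memory, the answer then depends on the exact transition probabilities. Under the *sure* semantics the constraint must hold on all paths, so the guarantee survives any change to the positive probabilities. We ask whether such a guarantee can be decided, and how quickly the frequency of losses can be driven to zero.

**Previous results.** Almost-sure winning for the qualitative constraint is EXPTIME-complete with finite memory and undecidable with infinite memory [3]. Under the sure semantics a POMDP is a mean-payoff game with partial observation. Such games are undecidable for general thresholds [7, 9]. Decidability is known for visible weights [7] and for classes in which finite memory suffices [9].

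With a single observation, the worst-case number of losses is computed by a max-plus automaton. A theorem of Colcombet, Daviaud and Zuleger [5] then shows that $V_t$ is bounded or $\Theta(t^\theta)$ for a computable rational $\theta$. Daviaud, Purser and Tcheng [6] decide whether one max-plus automaton is big-O of another. These results, the closest to ours, concern words. They do not cover a controller that must react to observations chosen against it.

**Our contributions.** We place no restriction on the POMDP or on memory (see Table 1).

1. *(Decidability).* Sure winning for the qualitative constraint is EXPTIME-complete. It is decidable in polynomial time if the number of states per observation is bounded.
2. *(Polynomial gap).* If the controller wins, one strategy keeps the losses at $O(t^{1-\kappa})$ on all paths. Here $1/\kappa$ is at most exponential in a polynomial of the number of states, and exponential values are needed. Otherwise $V_t$ is linear.
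3. *(Loss exponent).* The limit $\theta=\lim_t \log(1+V_t)/\log t$ exists. It can be approximated in time exponential in the size of the POMDP and the number of digits.

| | Almost-sure, fin. mem. | Almost-sure, inf. mem. | Sure, inf. mem. |
|---|---|---|---|
| Qualitative constraint | EXPTIME-c [3] | Undec. [3] | **EXPTIME-c** |
| Quantitative constraint | Undec. [3] | Undec. [3] | Undec. [7, 9] |

*Table 1: Complexity of winning. The bold entry is proved here.*

*Technical contributions.* We let an opponent assign one parent to each possible state, as the Viterbi algorithm does [13]. We solve the resulting game by a nested fixpoint whose levels correspond to time scales. The main difficulty is to bound the number of scales the controller can exploit. We do so by induction on the number of ancestors with surviving descendants, in the spirit of Simon's factorization forests [12].

Three other ideas have known antecedents. We use ordinal ranks as in progress measures [10], and phases of growing length as in [3, 4]. We also replace counters by an $\omega$-regular condition, as in [1].

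## 2 Definitions

**POMDPs.** As in [3], a POMDP $G=(S,A,\delta,\mathcal O,\gamma,s_0)$ has finite sets of states, actions and observations, transitions $\delta:S\times A\to\mathcal D(S)$, an observation map $\gamma:S\to\mathcal O$, and an initial state $s_0$. Rewards are given by $r:S\times A\to[0,1]$. Throughout,
$$n=\max_{o\in\mathcal O}|\gamma^{-1}(o)|.$$

**Plays and strategies.** A *play* is a sequence $s_0a_0s_1a_1\cdots$ with $\delta(s_i,a_i)(s_{i+1})>0$ for all $i$. A *history* $h$ is the sequence of observations and actions of a finite prefix, and $|h|$ is its number of steps. The *belief* $\mathcal B(h)$ is the set of last states of the prefixes with history $h$. A *strategy* maps histories to distributions over actions. It is *finite-memory* if a finite transducer implements it.

**Objectives.** The objective $\mathsf{LimAvg}_{=1}$ consists of the plays with $\liminf_t\frac1t\sum_{i<t}r(s_i,a_i)=1$. A strategy is *sure winning* if every play consistent with it lies in $\mathsf{LimAvg}_{=1}$. Fixing the outcomes of a strategy's random choices only removes plays, so we may take strategies to be pure.

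**Losses.** A step $(s,a)$ is a *loss* if $r(s,a)<1$. Since $r$ takes finitely many values, a play is in $\mathsf{LimAvg}_{=1}$ iff it has $o(t)$ losses in its first $t$ steps. Let $\mathsf{Loss}_t(\sigma)$ be the largest number of losses in the first $t$ steps of a play consistent with $\sigma$. Put
$$V_t=\min_\sigma \mathsf{Loss}_t(\sigma).$$
This sequence is nondecreasing.

## 3 Sure winning with Qualitative Constraint

We first show that infinite memory matters. We then pass to a perfect-information game, define a fixpoint on it, and derive strategies for both players.

### 3.1 Finite memory is not sufficient

**Lemma 1.** *A finite-memory sure winning strategy exists iff $V_t$ is bounded. If $V_t$ is unbounded, then $t<|\mathcal O|(V_t+2)^n$ for all $t$.*

*Proof.* In the product of $G$ with a finite-memory sure winning strategy, no reachable cycle contains a loss. Hence the number of losses is bounded.

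Conversely, record for each state of the belief the largest number of losses on a prefix that ends there and has the current history. This vector can be updated from the action and the observation. At most $|\mathcal O|(K+2)^n$ vectors have all entries at most $K$. If $V_t\le K$ for some $t\ge|\mathcal O|(K+2)^n$, the controller therefore wins the safety game on these vectors. This gives a finite-memory strategy with at most $K$ losses, and both assertions follow. ∎

An example where infinite memory is needed appears in [9]. The next family also shows that the frequency of losses may have to decay slowly.

**Example 1.** Fix $k\ge1$. There are states $c_i,u_i,v_i$ for $0\le i<k$, and an absorbing state $c_k$. The initial state is $c_0$. The states $u_i$ and $v_i$ share an observation, and all other pairs are distinguishable. Transitions are uniform over the following successors.

- From $c_i$ with $i<k$, both actions $a$ and $b$ lead to $u_i$ or $v_i$.
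- Action $a$ loops at $u_i$ and at $v_i$.
- Action $b$ leads from $v_i$ to $c_{i+1}$, and from $u_i$ to $c_0$ or $c_{i+1}$.

The reward is 1 at each $u_i$ and at $c_k$, and 0 elsewhere. We claim that $V_t=\Theta(t^{k/(k+1)})$. Cut each play into *stretches* at its visits to $c_0$.

For the upper bound, stay $N^{i+1}$ steps in $\{u_i,v_i\}$. A stretch that returns to $c_0$ from $u_i$ has length at least $N^{i+1}$ and has $O(N^i)$ losses. The last stretch has $O(N^k)$ losses. So $V_t=O(t/N+N^k)$, and we take $N=\lceil t^{1/(k+1)}\rceil$.

For the lower bound, let $\mathsf{Loss}_t(\sigma)=K$ and $\lambda=(K+1)^{1/k}$. We build a play. At $c_i$, the history determines the number $m\le\infty$ of steps that $\sigma$ will spend in $\{u_i,v_i\}$. Let $y\ge1$ count the losses in the current stretch, including the one at $c_i$. If $m\le\lambda y$, go to $u_i$ and then to $c_0$. Otherwise go to $v_i$, which multiplies $y$ by more than $\lambda$.

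Reaching $c_k$ costs more than $K$ losses, so it does not happen within $t$ steps. Each stretch is therefore at most $\lambda+1$ times as long as its number of losses. Thus $t\le(\lambda+1)K$, which proves the claim.

By Lemma 1 no finite-memory strategy wins, while by Theorem 1 below some strategy does. ∎

**Remark 1.** For $k=2^\ell$, the example can be realized with $O(\ell)$ states. An initial move secretly picks one of $\ell$ bit positions, and the state stores only this position and its bit of $i$. Resets and increments of $i$ are observed. After each increment the controller must name the lowest zero bit of the old value, or declare that there is none, which leads to $c_k$.

Each state checks the claim against its own bit and updates that bit. If the check fails, it moves to an absorbing state of reward 0. A false claim in the first $t/2$ steps thus costs $\Omega(t)$ losses on some path, and true claims reproduce Example 1. The exponent is $1-1/(2^\ell+1)$.

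### 3.2 Reduction to lineage games

Sure winning allows the speed of convergence to depend on the play. We first remove this dependence.

**Lemma 2.** *If a sure winning strategy exists, then $V_t=o(t)$.*

*Proof.* Fix a sure winning $\sigma$ and $\varepsilon>0$. Let $\mathcal H$ be the set of histories consistent with $\sigma$. Consider the graph on the pairs $(h,s)$ with $h\in\mathcal H$ and $s\in\mathcal B(h)$, whose edges are the steps consistent with $\sigma$. Every vertex is reachable from the initial one.

A nonempty path ending in $(h',s')$ is *heavy* if it contains at least $\varepsilon|h'|$ losses. An infinite concatenation of heavy paths would give a losing play. So we can define ordinals by
$$\rho(v)=\sup\{\rho(v')+1:\text{there is a heavy path from }v\text{ to }v'\}.$$
The function $\rho$ decreases strictly along heavy paths. It never increases along an edge, because prefixing an edge to a heavy path keeps it heavy.

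A finite product of well-orders is a well-quasi-order. Hence there is a finite $\mathcal H_0\subseteq\mathcal H$ such that each $h\in\mathcal H$ has an $h^\circ\in\mathcal H_0$ with the same belief and with $\rho(h^\circ,s)\le\rho(h,s)$ for all $s\in\mathcal B(h)$. Let $L\ge1$ bound the lengths of the histories in $\mathcal H_0$.

Define $\sigma'$ to follow $\sigma$ on a virtual history $h$, which it replaces by $h^\circ$ at the start of each period of $L$ steps. Along a play, the value of $\rho$ at the virtual history and the true state never increases. At the starts of periods it takes at most $n|\mathcal H_0|$ values. Virtual histories have length at most $2L$, so a period with at least $2\varepsilon L$ losses is heavy and decreases this value. Therefore $\mathsf{Loss}_t(\sigma')\le2\varepsilon(t+L)+n|\mathcal H_0|L$. ∎

**Definition 1 (Lineage game).** A *lineage game* $\mathcal L$ has a finite set $P$ of positions. Each position $p$ carries a nonempty set $S_p$ of at most $n$ states. For each action it has a finite nonempty set of outgoing edges. An edge $e$ from $p$ to $p'$ carries a *parent map* $\pi_e:S_{p'}\to S_p$ and a *loss set* $\Lambda_e\subseteq S_{p'}$. In each round the controller (she) picks an action, and the opponent (he) picks one of its edges. Both see everything.

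Let $w$ be a path from $p$ to $p'$. Composing parent maps gives the *ancestor map* $\pi_w:S_{p'}\to S_p$. We write $\operatorname{rank}(w)\ge 1$ for the size of its image. Let $x_w(s)$ count the losses on the line of ancestors of $s$. Formally, $x_w=0$ for the empty path, $x_e$ is the indicator of $\Lambda_e$, and
$$x_{wu}(s)=x_w(\pi_u(s))+x_u(s).$$

**The game $\mathcal L_G$.** The positions are the nonempty sets $Y$ of states with a common observation, and $S_Y=Y$. The initial position is $p_0=\{s_0\}$. An $a$-edge from $Y$ is given by an observation and a map $\pi$. It leads to the set $Y'$ of all $a$-successors of $Y$ with that observation, which must be nonempty. The map $\pi:Y'\to Y$ must satisfy $\delta(\pi(s),a)(s)>0$ for all $s$. The loss set is $\{s:r(\pi(s),a)<1\}$. Note that $|P|\le|\mathcal O|2^n$.

**Lemma 3.** *The following hold in $\mathcal L_G$ from $p_0$.*

1. *If the opponent can force $\max_s x_w(s)\ge K$ within $t$ rounds, then $V_t\ge K$.*
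2. *For each strategy of the controller there is a strategy $\sigma$ in $G$ such that, for all $t$, $\mathsf{Loss}_t(\sigma)$ is at most the largest value $x_w(s)$ over her outcomes $w$ of length $t$.*

*Proof.* (1) Positions determine observations, so any strategy of $G$ can be played in $\mathcal L_G$. Each line of ancestors is then a prefix of a play consistent with it.

(2) The strategy $\sigma$ simulates the opponent. After action $a$ and the next observation, it gives each new state a parent $s$ maximizing $x_w(s)+\mathbf 1[r(s,a)<1]$ among its predecessors. By induction, $x_w(s)$ is the largest number of losses on any prefix that has the current history and ends in $s$. ∎

### 3.3 The fixpoint

A *target* is a set $T$ of pairs $(p,B)$ with $B\subseteq S_p$. Informally, the controller wants to reach such a position $p$ with a negligible frequency of losses on every line outside $B$.

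The *extension* $\mathcal L^+$ of $\mathcal L$ has positions $(p,D,E)$ with $D,E\subseteq S_p$, and such a position carries the set $S_p$. An edge $e$ from $p$ to $p'$ induces an edge from $(p,D,E)$ to $(p',\pi_e^{-1}(D),\pi_e^{-1}(E))$, with the same action, parent map and loss set. So $\mathcal L^+$ tracks the descendants of two sets. They will represent old and recent losses.

We define sets of positions $\mathsf{Win}_k(T)$, monotone in $T$, for all lineage games at once. Put
$$\mathsf{Win}_0(T)=\{p:(p,S_p)\in T\}.$$
For $k\ge1$, the following two rules derive pairs from a target $W$.

- *(Wait).* On a play from $p$, let $p_t$ be the position after $t\ge0$ rounds. Let $B_t$ be the set of states whose line has had a loss in these rounds. Suppose the controller can ensure $(p_t,B_t)\in W$ at all times strictly before the first time, if any, at which $(p_t,S_{p_t})\in W$. Then derive $(p,D)$ for every $D\subseteq S_p$.

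- *(Repeat).* For a set $R$ of positions of $\mathcal L^+$, let the target $T[W,R]$ consist of the pairs $((p,D,E),B)$ such that

  (a) $(p,D\cup E)\in W$, or

  (b) $(p,E\cup B)\in W$ and $(p,D,E\cup B)\in R$.

  Let $R(W)$ be the greatest fixpoint of $R\mapsto\mathsf{Win}_{k-1}(T[W,R])$, computed in $\mathcal L^+$. Derive $(p,D)$ whenever $(p,D,\emptyset)\in R(W)$.

Both rules are monotone in $W$. Let $\mathsf{Cl}_k(T)$ be the least superset of $T$ closed under them, and put
$$\mathsf{Win}_k(T)=\{p:(p,S_p)\in\mathsf{Cl}_k(T)\}.$$
Note that $\mathsf{Win}_0(T)\subseteq\mathsf{Win}_k(T)$.

**Lemma 4 (Strategy of the controller).** *For every $\mathcal L$ and $k$ there is a constant $C$ with the following property. Let $p\in\mathsf{Win}_k(T)$, let $0<\varepsilon\le1$, and put $\alpha=|P|(4^{nk}-1)$. Within $C\varepsilon^{-\alpha}$ rounds from $p$, the controller can force a path $w$ to a position $p'$ such that, for some $B$,*
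$$(p',B)\in T\qquad\text{and}\qquad x_w(s)+1\le\varepsilon|w|\quad\text{for all }s\in S_{p'}\setminus B.$$

*Proof.* We use induction on $k$. For $k=0$, take the empty path and $B=S_p$.

Let $k\ge1$ and $m=|P|2^n$. Let $T=W_0\subseteq\dots\subseteq W_m=\mathsf{Cl}_k(T)$, where $W_i$ adds the pairs derived from $W_{i-1}$. A *call* is a use of the induction hypothesis in $\mathcal L^+$ with parameter $\varepsilon/2$. Let $\ell\ge1$ bound the length of all calls, and put $M=m\ell+1$.

Say that a path $w$ ending in $p'$ *meets* $(i,D)$ if
$$(p',D)\in W_i\qquad\text{and}\qquad x_w(s)+i\ell+1\le\varepsilon|w|\quad\text{for all }s\notin D.$$
The empty path meets $(m,S_p)$, and our goal is to meet some $(0,B)$.

Suppose the path so far has length $\tau$, ends in $\bar p$, and meets $(i,D)$ with $i\ge1$. Put $\tau^*=2(\tau+M)/\varepsilon$. We describe a *phase* that extends it to a path $w$ of length at most $\tau^*+\ell$ meeting some $(i-1,D^*)$. We will use the implication
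$$|w|\ge\tau^*\ \text{ and }\ x_w(s)\le\tau+\tfrac{\varepsilon}{2}|w|\quad\Longrightarrow\quad x_w(s)+M\le\varepsilon|w|.\tag{1}$$
If $(\bar p,D)\in W_{i-1}$, the phase is empty. Otherwise there are two cases.

*The pair was derived by Wait.* The controller follows the strategy in the rule. If she reaches a position $p'$ with $(p',S_{p'})\in W_{i-1}$, she takes $D^*=S_{p'}$. Otherwise she stops once $|w|\ge\tau^*$ and takes $D^*=B_t$. Outside $B_t$ we have $x_w\le\tau$, so (1) applies.

*The pair was derived by Repeat.* Let $R=R(W_{i-1})$. Starting at $(\bar p,D,\emptyset)\in R$, she makes calls with target $T[W_{i-1},R]$. Suppose a call ends at $(p',D',E')$ with the set $B$.

- If (a) holds, she ends the phase with $D^*=D'\cup E'$. The line of a state outside $D^*$ had at most $\varepsilon\tau-i\ell-1$ losses before the phase. It had loss frequency at most $\varepsilon/2$ in every earlier call, and at most $\ell$ losses in the last call. So $w$ meets $(i-1,D^*)$.
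- Otherwise (b) holds. If $B=S_{p'}$ or $|w|\ge\tau^*$, she ends the phase with $D^*=E'\cup B$. A line outside $D^*$ had loss frequency at most $\varepsilon/2$ in every call, so (1) applies.
- In the remaining case she makes the next call from $(p',D',E'\cup B)\in R$. Since $B\ne S_{p'}$, the call just completed had positive length. Hence the phase terminates.

Since $\tau^*+\ell+M\le(4/\varepsilon)(\tau+M)$, all phases together take at most $(4/\varepsilon)^mM$ rounds. By induction $M=O(\varepsilon^{-|P|(4^{nk}-4^n)})$. Finally, $m+|P|(4^{nk}-4^n)\le\alpha$. ∎

The next lemma shows that $n$ levels suffice. Each level lets the opponent hold out until the rank has dropped by one more.

**Lemma 5 (Strategy of the opponent).** *For every $\mathcal L$ and $k$ there is an integer $K\ge1$ with the following property. Let $p\notin\mathsf{Win}_k(T)$, and let $\tau\ge1$ be an integer, called the demand. From $p$, the opponent can avoid $\mathsf{Win}_k(T)$ and stop within $K\tau$ rounds, after a path $w$ to a position $p'$ such that*

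1. *$\operatorname{rank}(w)\le n-k$; or*
2. *some $B$ satisfies $(p',B)\notin T$ and $x_w(s)\ge\tau$ for all $s\in B$.*

*Proof.* We use induction on $k$. For $k=0$ he stops at once, with outcome 1.

Let $k\ge1$, and let $K'$ be the constant for $\mathcal L^+$ and $k-1$. Put $W=\mathsf{Cl}_k(T)$ and $q=|P|4^n$. Let $R_0$ contain all positions of $\mathcal L^+$, and let $R_i=\mathsf{Win}_{k-1}(T[W,R_{i-1}])$. This sequence decreases, and $R_q=R(W)$. Four facts hold at every position $p'$.

- **(F1)** If $(p',D)\notin W$ for some $D$, then $p'\notin\mathsf{Win}_k(T)$. Otherwise Wait would apply vacuously.
- **(F2)** If $p'\notin\mathsf{Win}_k(T)$, the opponent can force $(p_t,B_t)\notin W$ within $q$ rounds while avoiding $\mathsf{Win}_k(T)$. Indeed, the premise of Wait fails, and it is a safety game on at most $q$ pairs.
- **(F3)** If $(p',D)\notin W$, then $(p',D,\emptyset)\notin R_q$. This is closure under Repeat.
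- **(F4)** If $(p',D,E)\notin R_i$, then $i\ge1$ and $(p',D\cup E)\notin W$. If this pair were in $W$, then (a) would put the position in $\mathsf{Win}_0(T[W,R_{i-1}])\subseteq R_i$.

*Attempts.* The opponent makes a sequence of *attempts*. Each starts outside $\mathsf{Win}_k(T)$ and consists of *stages*.

In stage 0 he uses (F2) to reach a pair $(p',D)\notin W$ such that each line in $D$ has had a loss during the stage. He sets $E=\emptyset$ and $i=q$.

Stage $j\ge1$ starts from a position of $\mathcal L^+$ outside $R_i$. For $j=1$ this holds by (F3). He applies the induction hypothesis with target $T[W,R_{i-1}]$ and demand $2^j$. The play avoids $R_i$, so by (F4) and (F1) it avoids $\mathsf{Win}_k(T)$. Let the stage end at $(p',D',E')$.

With outcome 1, the attempt ends. With outcome 2, he obtains a set $B$ for which (b) fails, and he prepares the next stage as follows.

- If $(p',E'\cup B)\notin W$, he *renews*: he continues from $(p',E'\cup B,\emptyset)$ with index $q$, as (F3) allows.
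- Otherwise $(p',D',E'\cup B)\notin R_{i-1}$, and he continues from there with index $i-1$.

*Losses within an attempt.* The index never reaches 0, so any $q$ consecutive stages with outcome 2 include a renewal. Consider the sets $D,E$ prepared after stage $j$. Every state of $D\cup E$ descends from the set produced in one of the last $2q$ stages. Its line therefore has at least
$$y_j=\max(1,2^{j-2q})$$
losses within the attempt. Stages $0,\dots,j+1$ take at most $q+K'2^{j+2}\le K''y_j$ rounds, where $K''=q+4^{q+1}K'$.

If $y_j\ge\tau$, he stops altogether, with outcome 2 and the set $D\cup E$. This is valid by (F4) and $T\subseteq W$. We give this last attempt the *weight* $y_j$, which is at most $2\tau$.

Otherwise some stage $j+1$, with path $u$, has outcome 1. We give the attempt the weight $y_j<\tau$. Let $F=D'\cup E'$ at the end of that stage. Then $(p',F)\notin W$ by (F4), and each line in $F$ has at least $y_j$ losses within the attempt.

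*Combining attempts.* Let $w=w'u$ be the whole path from $p$. If $\operatorname{rank}(w)\le n-k$, he stops with outcome 1. Otherwise
$$\operatorname{rank}(w)\ge n-k+1\ge\operatorname{rank}(u),$$
so $\pi_{w'}$ is injective on the image of $\pi_u$. Thus $\pi_w$ and $\pi_u$ have the same fibres. The set $F$ is a union of fibres of $\pi_u$, and hence
$$F=\pi_w^{-1}(U)\qquad\text{for }U=\pi_w(F)\subseteq S_p.$$

Call $U$ the *label* of the attempt. Every $s\in F$ descends from $U$. Its line therefore passed through the set $F$ of each earlier attempt with label $U$. It follows that $x_w(s)$ is at least the total weight of the attempts with this label. If this total is at least $\tau$, he stops with outcome 2 and $B=F$. Otherwise he starts another attempt.

*Duration.* Every weight is at least 1, so the procedure stops. Before the last attempt, each of the at most $2^n$ labels has total weight below $\tau$. The number of rounds is thus at most $(2^n+2)K''\tau$. ∎

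In $\mathcal L_G$, let $Z$ be the greatest fixpoint of the map
$$\Phi(X)=\mathsf{Win}_n(\{(p,\emptyset):p\in X\}).$$

**Theorem 1 (Polynomial gap).** *Let $\kappa=1/(|\mathcal O|\,8^{n^2})$. The following are equivalent:*

1. *a sure winning strategy for $\mathsf{LimAvg}_{=1}$ exists;*
2. *$V_t=o(t)$;*
3. *$p_0\in Z$;*
4. *some strategy $\sigma$ satisfies $\mathsf{Loss}_t(\sigma)=O(t^{1-\kappa})$.*

*If they fail, then $V_t\ge\lfloor ct\rfloor$ for some $c>0$ and all $t$.*

*Proof.* Clearly (4) implies (1), and Lemma 2 shows that (1) implies (2).

Suppose $p_0\notin Z$. Put $Z_i=\Phi^i(P)$, so that $Z_{|P|}=Z$. From a position outside $Z_{i+1}$, the opponent applies Lemma 5 with $k=n$. Outcome 1 is impossible. So either $B\ne\emptyset$ and some line has $\tau$ losses, or he reaches a position outside $Z_i$. Since $Z_0=P$, he obtains $\tau$ losses within $|P|K\tau$ rounds. Lemma 3 gives $V_t\ge\lfloor t/(|P|K)\rfloor$. This proves the last assertion, and shows that (2) implies (3).

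Suppose $p_0\in Z$. The controller applies Lemma 4 repeatedly, with $k=n$. Each application has positive length and returns to $Z$ with $B=\emptyset$. For an application starting at time $\tau$, she takes $\varepsilon=(\tau+1)^{-1/(\alpha+1)}$. It lasts at most $C(\tau+1)^{\alpha/(\alpha+1)}$ rounds, so each of its rounds has an index $j\le(C+1)(\tau+1)$. Up to time $t$, the losses of any line are therefore at most
$$\sum_{j=1}^{t}\Big(\frac{C+1}{j}\Big)^{1/(\alpha+1)}+C(t+1)^{\alpha/(\alpha+1)}=O\big(t^{1-1/(\alpha+1)}\big).$$
The second term covers the unfinished application. Since $\alpha+1\le|P|4^{n^2}\le1/\kappa$, Lemma 3 gives (4). ∎

**Remark 2.** The theorem has a probabilistic reading. Let $\eta$ be the least positive transition probability. Over a finite horizon, a randomized strategy is a mixture of pure ones. So if sure winning fails, every strategy suffers at least $\lfloor ct\rfloor$ losses in $t$ steps with probability at least $\eta^t$. Hence sure winning is possible iff some strategy makes the probability of a $t$-step average below $1-\varepsilon$ decay faster than every exponential, for each $\varepsilon>0$.

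### 3.4 Computational complexity

**Theorem 2.** *The existence of a sure winning strategy for $\mathsf{LimAvg}_{=1}$ is decidable in time $(|\mathcal O|\,2^{n^2})^{O(n)}\cdot\mathrm{poly}(|G|)$. The problem is EXPTIME-complete.*

*Proof.* By Theorem 1 it suffices to compute $Z$. The recursion uses at most $n$ successive extensions of $\mathcal L_G$. Each has at most $m=|\mathcal O|2^n4^{n^2}$ positions, and at most $|A||\mathcal O|n^n$ edges per position.

A closure $\mathsf{Cl}_k(T)$ takes at most $m2^n+1$ iterations. Each iteration solves one safety game and evaluates $\mathsf{Win}_{k-1}$ at most $m+1$ times. The recursion has depth $n$, and $\Phi$ is evaluated at most $|P|+1$ times. This gives the time bound.

For hardness we argue as in [3]. Deciding the winner of a partial-observation safety game is EXPTIME-hard [11]. Turn the opponent's choices into uniform distributions, and make the unsafe states absorbing. Give reward 0 to unsafe states and reward 1 to the others. The sure winning strategies are exactly the safe ones. ∎

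## 4 The Loss Exponent

We now determine the growth of $V_t$ up to a factor $t^{o(1)}$. We build a finite parity game in which the players maintain estimates of the base-$N$ logarithms of losses and lengths. The game does not depend on $N$, so its solution gives a bound at every scale.

We use two standard results. In a finite parity game one player has a positional winning strategy [8], and the winner can be found in quasipolynomial time [2].

**Blocks.** A *0-block* is a single round of $\mathcal L_G$. For $1\le k\le n$, a *$k$-block* consists of one or more consecutive $(k-1)$-blocks. It finishes as soon as their concatenation has rank at most $n-k$. The $n$-block never finishes.

The *body* of an unfinished $k$-block is the concatenation $u_1\cdots u_m$ of its finished $(k-1)$-blocks. At any time, the play is the concatenation of the current bodies at levels $n,\dots,1$.

In such a body, each $u_i$ and each prefix $u_1\cdots u_i$ has rank exactly $n-k+1$. The maps $\pi_{u_1\cdots u_i}$ therefore have a common image, whose elements we call *founders*. Moreover, for $i<m$, the map $\pi_{u_1\cdots u_i}$ is injective on the image of $\pi_{u_{i+1}}$. So each founder $\xi$ has exactly one descendant $\xi_i$ in that image. If $s$ descends from $\xi$, then
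$$x_{u_1\cdots u_m}(s)=X(\xi)+x_{u_m}(s),\qquad\text{where } X(\xi)=\sum_{i<m}x_{u_i}(\xi_i).\tag{2}$$
We call $X(\xi)$ the *account* of $\xi$. It receives the *deposit* $x_{u_i}(\xi_i)$ when $u_{i+1}$ joins the body.

**The game $\Gamma(H,J)$.** Fix integers $H\ge0$ and $J\ge1$. *Loss estimates* range over $\{-\infty,0,\dots,H\}$, and *time estimates* over $\{0,\dots,J\}$. A state of the game stores a position of $\mathcal L_G$. For the body $u_1\cdots u_m$ at each level, it also stores:

- the ancestor map of the body;
- loss estimates $Y(\xi)$ for the accounts and $y(s)$ for the values $x_{u_m}(s)$;
- a time estimate $j$ for the length of the body.

For an empty body, all loss estimates are $-\infty$ and $j=0$.

In a round, the players choose an action and an edge $e$. The new 0-block has time estimate 0. Its loss estimate is 0 on $\Lambda_e$ and $-\infty$ elsewhere. It is *delivered* to level 1.

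When a block $u$ with estimates $y_u,j_u$ is delivered to level $k$, we first set $j:=\max(j,j_u)$ at that level. There are then two cases.

1. *The $k$-block finishes.* It receives the time estimate $j$. Its loss estimate at $s$ is $\max\{Y(\xi),y(\pi_u(s)),y_u(s)\}$, where $\xi$ is the ancestor of $s$ at the start of the $k$-block. Level $k$ is emptied, and the $k$-block is delivered to level $k+1$.

2. *The block $u$ joins the body.* If $m\ge1$, the deposit to each founder $\xi$ has estimate $d(\xi)=y(\xi_m)$, and we set $Y(\xi):=\max(Y(\xi),d(\xi))$. We update the ancestor map and set $y:=y_u$. The controller may now raise the estimates $Y(\xi)$ of this level, and the opponent may raise $j$. With these final values, the round has priority
$$2k(J+1)+\max\Big(\{2(j_u-j)\}\cup\{2(d(\xi)-Y(\xi))+1:\ d(\xi)\ne-\infty\}\Big).$$

Every round ends in case 2 at exactly one level, and higher levels have higher priorities. The controller wins if the largest priority seen infinitely often is even. Informally, an even priority says that the length grows faster than the accounts, each measured against its own estimate. Let $Q$ be the number of states of the game.

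**Lemma 6.** *Suppose a player follows a positional winning strategy. Then the blocks of any body can be split into a remainder and a number of groups, each with at most $Q$ blocks, so that in every group:*

1. *the estimates $Y$ and $j$ of the body are the same after each delivery;*
2. *the largest priority of the delivering rounds has that player's parity.*

*Proof.* Let $z_i$ be the state after the round that delivers $u_i$, and view $u_{i+1}$ as an arc from $z_i$ to $z_{i+1}$. Decompose the walk $z_1,\dots,z_m$ into simple cycles and a simple path. The cycles are the groups. The path and $u_1$ form the remainder.

The estimates $Y,j$ never decrease along an arc, so they are constant on a cycle. Each cycle is reachable and can be repeated forever consistently with the strategy, so its largest priority is winning. Within an arc, the last round has the largest priority. ∎

Below, the constants depend on $G,H,J$ but not on the integer $N\ge2$. We put $N^{-\infty}=0$.

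**Lemma 7.** *If the controller wins $\Gamma(H,J)$, then $V_{N^J}\le CN^H$ for some $C$ and all $N$.*

*Proof.* She follows a positional winning strategy for $N^J$ rounds. She simulates the opponent's raises by setting $j=\lfloor\log_N\lambda\rfloor$, where $\lambda$ is the length of the body. Thus $\lambda<N^{j+1}$ after each raise, and every finished block satisfies $|u|\ge N^{j_u}$.

We show by induction on $k$ that finished $k$-blocks satisfy $x_u(s)\le C_kN^{y_u(s)}$, with $C_0=1$. Consider a body at level $k$ and a group with estimates $Y,j$. Its largest priority is even. So it contains a block $u$ such that
$$d(\xi)-Y(\xi)\le j_u-j-1$$
for every deposit in the group with a finite estimate. The group therefore adds at most
$$QC_{k-1}N^{Y(\xi)}\cdot\frac{|u|}{N^{j+1}}$$
to the account of $\xi$.

For each of the $J+1$ values of $j$, the fractions $|u|/N^{j+1}$ sum to at most 1. Adding the remainder, and using that $Y$ never decreases, we get
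$$X(\xi)\le(J+2)QC_{k-1}N^{Y(\xi)}$$
for the current $Y$. By (2), and allowing for the block that finishes the $k$-block, we may take $C_k=((J+2)Q+2)C_{k-1}$.

The same computation bounds the losses of each current body by $C_nN^H$. So every line has at most $nC_nN^H$ losses, and Lemma 3 applies. ∎

**Lemma 8.** *If the opponent wins $\Gamma(H,J)$, then $V_{CN^{J+n}}\ge N^{H+1}$ for some integer $C$ and all $N$.*

*Proof.* He follows a positional winning strategy until some account reaches $N^{H+1}$. Until then, he simulates the controller's raises by setting $Y(\xi)=\lfloor\log_NX(\xi)\rfloor$, or $-\infty$ if $X(\xi)=0$. By induction, a loss quantity with estimate $y$ is at least $N^y$, so these moves are legal. Moreover, every nonzero account satisfies $X(\xi)<N^{Y(\xi)+1}$ after each raise.

We show by induction on $k$ that a finished block or a body at level $k$, with time estimate $j$, has length at most $C_kN^{j+k}$. Here $C_0=1$. Consider a group with estimates $Y,j$. Its largest priority is odd. So it contains a deposit, of amount $\Delta\ge N^{d(\xi)}$, such that
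$$j_u-j\le d(\xi)-Y(\xi)$$
for every block $u$ of the group. The total length of the group is therefore at most
$$QC_{k-1}N^{j+k-1+d(\xi)-Y(\xi)}\le QC_{k-1}N^{j+k}\cdot\frac{\Delta}{N^{Y(\xi)+1}}.$$

For each of the at most $n(H+1)$ pairs $(\xi,Y(\xi))$, the fractions $\Delta/N^{Y(\xi)+1}$ sum to at most 1. The remainder and the finishing block contribute at most $Q+1$ further blocks. Since $j$ never decreases, we may take $C_k=(n(H+1)Q+Q+1)C_{k-1}$.

Thus the play has length at most $nC_nN^{J+n}$ for as long as all accounts are below $N^{H+1}$. Within one more round, some account reaches this value. By (2), so do the losses of some line, and Lemma 3 applies. ∎

**Theorem 3 (Loss exponent).** *For every POMDP $G$, the limit*
$$\theta=\lim_{t\to\infty}\frac{\log(1+V_t)}{\log t}$$
*exists and can be approximated within $2^{-\ell}$ in time $2^{\mathrm{poly}(|G|,\ell)}$. Exactly one of the following holds:*

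1. *$\theta=0$, the sequence $V_t$ is bounded, and a finite-memory strategy is sure winning;*
2. *$1/n\le\theta\le1-\kappa$, and sure winning is possible but needs infinite memory;*
3. *$\theta=1$, $V_t=\Theta(t)$, and no strategy is sure winning.*

*Proof.* Let $\theta^-\le\theta^+$ be the lower and upper limits, which lie in $[0,1]$. Recall that $V_t$ is nondecreasing. If the controller wins $\Gamma(H,J)$, Lemma 7 gives $\theta^+\le H/J$. If the opponent wins, Lemma 8 gives $\theta^-\ge(H+1)/(J+n)$. In particular, the controller wins $\Gamma(J+n,J)$.

Fix $J$, and let $H\le J+n$ be the least value for which she wins. Then
$$\frac{H}{J+n}\le\theta^-\le\theta^+\le\frac HJ.$$
The outer terms differ by at most $n/J$. Letting $J\to\infty$ shows that the limit exists.

For the approximation, take $J=n2^\ell$. We solve $J+n+1$ parity games, each of size $2^{\mathrm{poly}(|G|,\ell)}$. By [2], this takes time $2^{\mathrm{poly}(|G|,\ell)}$. The three cases follow from Lemma 1 and Theorem 1. ∎

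## 5 Conclusion

Sure winning for the qualitative constraint is EXPTIME-complete with unrestricted memory. It becomes undecidable if one either weakens "sure" to "almost-sure" [3] or allows general thresholds [7, 9]. Whenever the controller wins, she can make the average reward converge at a polynomial rate, uniformly over all paths. The optimal finite-horizon loss has an exponent that can be computed to any precision.

We have not shown that this exponent is rational, or that the factor $t^{o(1)}$ can be replaced by a constant. Both hold for a single observation [5], and we leave them open in general.
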